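# Mining Frequent Connected Subgraphs in Graphs of Bounded Treewidth in Incremental Polynomial Time and Polynomial Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horváth and Ramon showed that the frequent connected subgraphs of a database of graphs of bounded treewidth can be listed in incremental polynomial time. Their algorithm copes with the NP-completeness of pattern matching by storing information about all earlier patterns, and it needs exponential space. We show that *polynomial space* suffices. For every fixed treewidth bound $k$, our deterministic algorithm uses space $n^{O(k)}$ on a database of size $n$, and its delay before the $i$-th pattern is $i\cdot n^{O(k)}$. The same bounds hold for frequent connected induced subgraphs. The main tool decides whether a connected pattern $H$ embeds into a graph of treewidth at most $k$ in time $\sigma(H)\cdot n^{O(k)}$ and space $n^{O(k)}$. Here $\sigma(H)$ is the number of non-isomorphic connected induced subgraphs of $H$. For ordinary subgraph isomorphism in labeled graphs of treewidth at most 3, lowering the exponent of $\sigma(H)$ would refute the Strong Exponential Time Hypothesis.

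## 1 Introduction

Many methods for analysing collections of graphs begin by extracting their common substructures. This task is formalized by the *frequent connected subgraph mining (FCSM) problem*. Its input is a database of labeled *transaction graphs* and a threshold $t$, and its output consists of the connected graphs that occur as subgraphs in at least $t$ transactions. The output may be exponentially large, so an algorithm that keeps it in memory needs exponential space.

Unless P = NP, the general problem has no output polynomial algorithm [8]. Horváth and Ramon [10] solved it in incremental polynomial time for transactions of bounded treewidth, although subgraph isomorphism is NP-complete for such graphs [16]. Horváth, Otaki, and Ramon [9] obtained the same result for induced subgraphs. These two papers are the closest to ours. Welke, Horváth, and Wrobel [17] achieve polynomial delay for tree patterns in a class of transactions where matching takes polynomial time.

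The algorithms of [9,10] store data for all frequent patterns found so far. This cannot be avoided merely by replacing levelwise search with depth-first search. Matching a single pattern may involve exponentially many partial solutions, and these are obtained from the tables stored for its subpatterns. Inclusion–exclusion is a standard way to dispense with such tables [2,12], but its direct application takes time exponential in the number of vertices. This can be far more than the number of frequent patterns.

In this paper we strengthen the main theorems of [9,10] by showing that *both mining problems can be solved in incremental polynomial time and polynomial space simultaneously*. Moreover, for a given database, our delay bound grows only linearly with the number of patterns already printed. The improvement concerns space. We do not prove polynomial delay, which was also asked about in [10].

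The new ingredient is a decomposition of the pattern $H$. We compute a vertex set $W$ such that each component of $H-W$ can be matched with tables of polynomial size. We then try every image of $W$ and pack the components into the transaction by inclusion–exclusion over their isomorphism types. The set $W$ need not have constant size. We choose it so that the combined cost of guessing and inclusion–exclusion is at most four times the number of non-isomorphic connected induced subgraphs of $H$. If $H$ is frequent, all these subgraphs belong to the output.

Several other ingredients are borrowed. Describing a partial embedding by a separator and a set of components goes back to [16], see also [7]. Isomorphic partial solutions are identified in [10] and in [5]. Replacing a table by repeated evaluations of a generating polynomial follows [12,14]. The mining algorithm uses reverse search [3] with iterative deepening, and the geometric amortization of Capelli and Strozecki [6].

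Section 2 fixes the notation. Section 3 presents a generic mining algorithm and states what it requires of the matching procedure. Section 4 constructs such a procedure and derives the main result. Section 5 examines the exponents in our bounds, and Section 6 concludes with an open problem.

## 2 Preliminaries

Throughout, $k\ge1$ is a constant. A bound $n^{O(k)}$ stands for $c_k n^{ck}$, where $c$ is absolute and $c_k$ depends only on $k$. Output is written to a write-only stream and does not count as space.

**Graphs.** Graphs are finite, simple and undirected, with labels on vertices and edges. The subgraph of $H$ induced by $A\subseteq V(H)$ is $H[A]$, and $H-A=H[V(H)\setminus A]$. We identify connected components with their vertex sets. A *pattern* is a nonempty connected graph, considered up to isomorphism. We write $\sigma(H)$ for the number of patterns isomorphic to an induced subgraph of $H$.

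**Subgraph Isomorphism.** We treat two cases together. In the *ordinary case*, an *embedding* of $H$ into $G$ is an injection $V(H)\to V(G)$ that preserves vertex labels and maps every edge to an edge with the same label. In the *induced case*, it must also map non-adjacent vertices to non-adjacent vertices. We write $H\le G$ if an embedding exists. Sections 3 and 4 apply to both cases.

**Treewidth.** A *tree-decomposition* of $G$ is a tree whose nodes $z$ carry *bags* $X_z\subseteq V(G)$. Every edge must lie in some bag, and the nodes whose bags contain a given vertex must form a nonempty subtree. Its width is the largest bag size minus one. The *treewidth* of $G$ is the least possible width.

We call a rooted tree-decomposition *nice* if the root and the leaves have empty bags and every non-leaf node $z$ is of one of three kinds:

- an *introduce node* has one child $y$, and $X_z=X_y\cup\{v\}$ for some $v\notin X_y$;
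- a *forget node* has one child $y$, and $X_z=X_y\setminus\{v\}$ for some $v\in X_y$;
- a *join node* has two children $y_1,y_2$, and $X_z=X_{y_1}=X_{y_2}$.

For fixed $k$, one can test in linear time whether the treewidth is at most $k$ and, if so, construct a nice tree-decomposition of width at most $k$ [4,13].

Let $V_z$ be the union of the bags in the subtree rooted at $z$, and let $I_z=V_z\setminus X_z$. We use the following standard properties.

- **(T1)** Every neighbor of a vertex of $I_z$ lies in $V_z$.
- **(T2)** If $y$ is a child of $z$, then $I_y\subseteq I_z$. A vertex introduced at $z$ is not in $V_y$. At a join node, $I_z$ is the disjoint union of $I_{y_1}$ and $I_{y_2}$, and no edge joins these two sets.

**Canonical Codes.** A canonical isomorphic copy of an unlabeled $n$-vertex graph of treewidth at most $k$ can be computed in time $O(n^5)$ for fixed $k$ [15].

To handle labels, replace them by their ranks $1,2,\dots$ in the sorted list of labels of the graph, and subdivide every edge. Attach $2j$ leaves to each original vertex of rank $j$, and $2j+1$ leaves to the vertex subdividing an edge of rank $j$. The resulting unlabeled graph has treewidth at most $k$. Together with the list of labels, it determines the labeled graph up to isomorphism. Thus for labeled graphs of treewidth at most $k$ we obtain a polynomial-time computable *code*, such that two graphs have the same code iff they are isomorphic.

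## 3 Mining Frequent Connected Subgraphs

We consider the following problem, in both the ordinary and the induced case.

**The FCSM problem for treewidth $k$.** *Given a multiset $DB$ of graphs of treewidth at most $k$ and an integer $t>0$, list without repetition all patterns $H$ such that $H\le G$ for at least $t$ members $G$ of $DB$.*

These patterns are called *frequent*, and $N$ denotes their number. Let $n\ge2$ be the size of $DB$. It bounds the total number of vertices and edges as well as the length of every label. Each frequent pattern is represented by a nonempty set of vertices and edges of $DB$, so $N<2^n$.

For $1\le i\le N+1$, the *$i$-th delay* is the time between outputs $i-1$ and $i$. Here the start counts as output $0$ and termination as output $N+1$. An algorithm runs in *incremental polynomial time* if its $i$-th delay is polynomial in $n$ and $i$ [11].

### 3.1 A Generic Mining Algorithm

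We first arrange the patterns in a tree. A vertex $v$ of a pattern $H$ is *removable* if it has degree at most $k$ and $H-\{v\}$ is a pattern.

**Lemma 1.** *Every pattern $H$ of treewidth at most $k$ with at least two vertices has a removable vertex.*

*Proof.* Let $Q$ be a block of $H$ containing at most one cut vertex of $H$. Take a tree-decomposition of $Q$ of width at most $k$ in which no bag is contained in a neighboring bag. If there is only one bag, all vertices have degree at most $k$ in $Q$. Otherwise, each of two leaf bags contains a vertex that occurs in no other bag. In either case two vertices have degree at most $k$ in $Q$. One of them is not a cut vertex of $H$, and hence has the same degree in $H$. ∎

The *parent* of such a pattern $H$ is the graph with the smallest code among the graphs $H-\{v\}$ with $v$ removable. The parent of a one-vertex pattern is an artificial root. This defines a tree on the patterns that have treewidth at most $k$, at most $n$ vertices, and labels from $DB$. The depth of a pattern is its number of vertices. Every frequent pattern occurs in the tree, and its ancestors other than the root are frequent.

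The children of a pattern $P$ can be computed in time $n^{O(k)}$. We add a labeled vertex with between $1$ and $k$ labeled edges in every possible way. We keep the graphs of treewidth at most $k$ whose parent is $P$, and remove duplicates by comparing codes.

Algorithm 1 traverses this tree repeatedly, to increasing depths. It assumes a matching procedure that announces a number $\mathrm{cost}(H)$ before it is run. A large cost will certify that $H$ is infrequent.

**Algorithm 1.** Generic mining

```
1: count := 0
2: for l := 1 to n do
3:     M := count + 1
4:     VISIT(root)

5: procedure VISIT(P)
6:     forall children H of P do
7:         if cost(H) ≤ 4M then
8:             if H ≤ G for at least t graphs G in DB then
9:                 if |V(H)| = l then print H and increment count
10:                else VISIT(H)
```

The outputs of Algorithm 1 may be unevenly spaced. The next lemma corrects this without buffering them. It is the geometric amortization of [6], and we include a proof of the form we need.

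**Lemma 2.** *Suppose that a deterministic algorithm uses space $n^{O(k)}$, lists fewer than $2^n$ objects, and produces its $i$-th output within $pi^2$ steps, for a known bound $p=n^{O(k)}$. Then the same objects can be listed in space $n^{O(k)}$ with $i$-th delay $i\cdot n^{O(k)}$.*

*Proof.* Maintain simulations $A_0,\dots,A_{n-1}$ of the algorithm. Simulation $A_h$ is *responsible* for the outputs whose positions lie in $[2^h,2^{h+1})$, and it discards all others.

In phase $i=1,2,\dots$, resume $A_{n-1},A_{n-2},\dots,A_0$ in this order, each for up to $8pi$ steps. As soon as a simulation produces an output for which it is responsible, print that output and begin the next phase. If a phase ends without printing, stop. The space and delay bounds follow, and nothing is printed twice.

We show by induction on $h$ that, at termination, $A_h$ has printed everything for which it is responsible. We may assume that there are at least $2^h$ objects. By induction, $A_0,\dots,A_{h-1}$ have printed in $2^h-1$ different phases. In each of these phases, and in the final phase, $A_h$ used its whole budget unless it had halted. So it has halted or has run for at least
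$$8p(1+2+\dots+2^h)\ge p\,(2^{h+1})^2$$
steps. In either case it has produced all outputs with positions below $2^{h+1}$. ∎

**Theorem 1.** *Suppose that for every pattern $H$ in the tree above,*

*(i) a positive integer $\mathrm{cost}(H)\le4\sigma(H)$ can be computed in time $n^{O(k)}$, and*

*(ii) for every $G\in DB$, one can decide $H\le G$ in time $\mathrm{cost}(H)\cdot n^{O(k)}$ and space $n^{O(k)}$.*

*Then Algorithm 1 solves the FCSM problem in space $n^{O(k)}$ and prints its first $i$ patterns within time $i^2n^{O(k)}$. The problem can also be solved in space $n^{O(k)}$ with $i$-th delay $i\cdot n^{O(k)}$.*

*Proof.* Assume inductively that the rounds before round $l$ have printed exactly the frequent patterns with fewer than $l$ vertices. Their number is $M-1$.

Let $H$ be a frequent pattern with at most $l$ vertices. Its proper connected induced subgraphs are frequent and have fewer than $l$ vertices. Hence $\sigma(H)\le M$, and $H$ passes the test in line 7. Round $l$ therefore prints each frequent pattern with $l$ vertices exactly once, and prints nothing else.

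The round makes $M$ calls to VISIT. Each call performs $n^{O(k)}$ matching tests, and by line 7 each test takes time $M\cdot n^{O(k)}$. So the round takes time $M^2n^{O(k)}$. If the $i$-th pattern is printed in this round, then $M\le i$ in this and all earlier rounds. This gives the time bound.

The recursion has depth at most $n$ and stores one list of children per level, so the space is $n^{O(k)}$. The last assertion follows from Lemma 2. ∎

## 4 Mining in Graphs of Bounded Treewidth with Polynomial Space

We now establish conditions (i) and (ii) of Theorem 1. Throughout this section, $H$ is a pattern and $G$ is a graph, both of treewidth at most $k$. The integer $n\ge2$ bounds their numbers of vertices and the lengths of their labels. Section 4.1 decomposes $H$, Section 4.2 uses the decomposition to decide $H\le G$, and Section 4.3 returns to mining.

### 4.1 Decomposing the Pattern

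For $W\subseteq V(H)$, a *$W$-fragment* is a component of $H-W$. Two $W$-fragments $C,C'$ are *equivalent* if some isomorphism $H[W\cup C]\to H[W\cup C']$ fixes $W$ pointwise. The equivalence classes are called *types*.

To test equivalence, append to the label of each vertex of $C$ and $C'$ the list of its neighbors in $W$, with the corresponding edge labels. Then compare the codes of the relabeled graphs $H[C]$ and $H[C']$. This description also shows that if $C$ and $C'$ are fragments for both $W$ and $W'$, then their equivalence does not depend on which of the two sets is used.

The *volume* of a family of $W$-fragments is the product, over all types, of one plus the number of members of that type. It counts the subfamilies up to equivalence. Deleting a member does not increase the volume, and it divides the volume by at most two. Let $\Phi(W)$ be the volume of the family of all $W$-fragments.

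**Lemma 3.** *For every $W\subseteq V(H)$, we have $\Phi(W)\le2(2n)^{|W|}\sigma(H)$.*

*Proof.* Since $\Phi(\emptyset)=2$, we may assume $W\ne\emptyset$. Every fragment then has a neighbor in $W$.

Start with $H[W]$. While the current induced subgraph is disconnected, add a fragment adjacent to two of its components. Such a fragment exists because $H$ is connected and distinct fragments are non-adjacent. We obtain a connected graph $H_0$ after adding fewer than $|W|$ fragments. The remaining fragments have volume at least $\Phi(W)/2^{|W|}$.

For every vector $e$ specifying a number of remaining fragments of each type, add that many to $H_0$. This gives a connected induced subgraph $H_e$. There are at least $\Phi(W)/2^{|W|}$ such vectors.

Fix a graph $K$, and choose an isomorphism $\theta_e:H_e\to K$ for each $e$ with $H_e$ isomorphic to $K$. If $\theta_e$ and $\theta_{e'}$ agree on $W$, then $\theta_{e'}^{-1}\theta_e$ fixes $W$ pointwise. It therefore maps fragments to equivalent fragments, and $e=e'$. Thus at most $n^{|W|}$ vectors give the same pattern, which proves the lemma. ∎

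Given $W$, number the types $1,\dots,r$. Let $m_j$ be the number of fragments of type $j$, and fix one of them, $C_j$. For nonempty $S\subseteq C_j$, the components of $H[C_j\setminus S]$ are $(W\cup S)$-fragments. Let $\Phi_j(S)$ be the volume of this family.

A *plan* for $H$ consists of a set $W$, a set $L\subseteq\{1,\dots,r\}$ of *local* types, and, for each $j\in L$, an *owner* $w_j\in W$ that has a neighbor in $C_j$. We require:

- **(P1)** $\Phi_j(S)\le4n^{6|S|}$ for every type $j$ and every $S\subseteq C_j$ with $1\le|S|\le k+1$;
- **(P2)** $\prod_{j\in L:\,w_j=w}(m_j+1)\le n^7$ for every $w\in W$.

The *cost* of the plan is
$$n^{|W|}\prod_{j\notin L}(m_j+1).$$

The first factor will pay for guessing the image of $W$, and the second for inclusion–exclusion. Local types will be counted inside a dynamic program, so they do not contribute to the cost. The next lemma shows that this saving can absorb both $n^{|W|}$ and the loss in Lemma 3.

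**Lemma 4.** *A plan of cost at most $4\sigma(H)$ can be computed in time $n^{O(k)}$.*

*Proof.* For any $W$, assign owners greedily as follows. Call the product in (P2) the *load* of $w$. Process the vertices $w\in W$ in turn. While the load of $w$ is below $n^6$ and $w$ has a neighbor in $C_j$ for some unowned type $j$, make $w$ the owner of $j$.

If $W\neq\emptyset$, then $m_j+1\le n$ for all $j$, so (P2) holds. Let $L$ be the set of owned types, and let $U\subseteq W$ consist of the vertices whose final load is below $n^6$. Every fragment with a neighbor in $U$ has its type in $L$.

We choose $W$ by local search with the potential
$$\rho(W)=\Phi(W)/n^{6|W|}.$$
Start with $W=\emptyset$. In each step compute $L$ and $U$, and consider the set $W\setminus U$ and all sets $W\cup S$ with $|S|\le k+1$. If one of them has potential at least $2\rho(W)$, replace $W$ by it. Otherwise stop.

The initial potential is $2$, and no potential exceeds $2^n$. Hence there are at most $n$ steps, each taking time $n^{O(k)}$. Consider the final $W$, $L$ and $U$.

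To prove (P1), let $S\subseteq C_j$ with $1\le|S|\le k+1$. The $(W\cup S)$-fragments are of two kinds. The $W$-fragments other than $C_j$ have no neighbor in $S$, whereas every component of $H[C_j\setminus S]$ has one. Fragments of different kinds are therefore inequivalent. Together with the stopping condition, this gives
$$\tfrac12\,\Phi(W)\,\Phi_j(S)\le\Phi(W\cup S)<2n^{6|S|}\Phi(W),$$
and (P1) follows.

To bound the cost, put $\mu=\prod_{j\in L}(m_j+1)$. Every vertex of $W\setminus U$ has load at least $n^6$, so
$$\mu\ge n^{6|W\setminus U|}.\tag{1}$$
Fragments whose types are not in $L$ have no neighbor in $U$, so they are also $(W\setminus U)$-fragments. The stopping condition now gives
$$\Phi(W)/\mu\le\Phi(W\setminus U)<2n^{-6|U|}\Phi(W),$$
and hence
$$\mu>n^{6|U|}/2.\tag{2}$$
Multiplying (1) and (2) shows that $\mu\ge n^{3|W|}/2$. By Lemma 3, the cost is
$$n^{|W|}\,\Phi(W)/\mu\le4\,(2/n)^{|W|}\sigma(H)\le4\sigma(H).\qquad∎$$

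### 4.2 Subgraph Isomorphism in Polynomial Space

Fix a plan and an embedding $\varphi$ of $H[W]$ into $G$. If $W$ is empty, $\varphi$ is the empty map. We show how to decide whether $\varphi$ extends to $H$.

**Packings.** A *piece of type $j$* is a map $\alpha:A\to V(G)\setminus\varphi(W)$, with $\emptyset\ne A\subseteq C_j$, such that $\varphi\cup\alpha$ embeds $H[W\cup A]$ into $G$. It is *complete* if $A=C_j$. Two pieces are *compatible* if their images are disjoint and, in the induced case, are not joined by an edge. Compatible pieces may have the same domain.

A *packing* is a set $\mathcal P$ of pairwise compatible complete pieces that contains exactly $m_j$ pieces of type $j$ for every $j\in L$. Let $e_j(\mathcal P)$ be its number of pieces of type $j$. For an integer vector $a=(a_j)_{j\notin L}$ with $0\le a_j\le m_j$, define
$$f(a)=\sum_{\mathcal P}\ \prod_{j\notin L}a_j^{\,e_j(\mathcal P)},$$
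where the sum is over all packings and $0^0=1$. Summing over all these vectors, put
$$Z_\varphi=\sum_a f(a)\prod_{j\notin L}(-1)^{m_j-a_j}\binom{m_j}{a_j}.\tag{3}$$

**Lemma 5.** *The map $\varphi$ extends to an embedding of $H$ into $G$ iff $Z_\varphi>0$.*

*Proof.* For each fragment $C$ of type $j$, fix an isomorphism $\theta_C:H[W\cup C_j]\to H[W\cup C]$ that fixes $W$ pointwise.

If an embedding $\eta$ extends $\varphi$, then the restrictions of the maps $\eta\circ\theta_C$ to the sets $C_j$ form a packing with $m_j$ pieces of each type $j$. Conversely, suppose that a packing has at least $m_j$ pieces of each type $j$. Assign to each fragment $C$ its own piece $\alpha$ of the same type, and map $C$ by $\alpha\circ\theta_C^{-1}$. Distinct fragments are non-adjacent and the pieces are compatible, so this extends $\varphi$ to an embedding.

By inclusion–exclusion, $\sum_{b=0}^m(-1)^{m-b}\binom mb b^e$ is the number of surjections from an $e$-element set onto an $m$-element set. For $m\ge1$, this number is positive if $e\ge m$ and zero otherwise. The contribution of a packing $\mathcal P$ to (3) is a product of such numbers. It is positive if $e_j(\mathcal P)\ge m_j$ for all $j\notin L$, and zero otherwise. ∎

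**Partial Packings and States.** Fix $a$ and a nice tree-decomposition of $G$ of width at most $k$. We compute $f(a)$ by dynamic programming.

For a node $z$, a *$z$-packing* is a set of pairwise compatible pieces with images in $V_z$ that satisfies the following condition.

> (∗) If a piece of type $j$ maps $u$ into $I_z$, then its domain contains all neighbors of $u$ in $C_j$.

A piece of a $z$-packing is *closed* if its image avoids $X_z$, and *open* otherwise. Since $H[C_j]$ is connected, closed pieces are complete. The *weight* of a $z$-packing has one factor $a_j$ for each closed piece of a type $j\notin L$.

Let $\alpha$ be an open piece of type $j$ with domain $A$, and put $S=\alpha^{-1}(X_z)$. Its *trace* is the pair $(\psi,D)$, where $\psi=\alpha|_S$ and $D=A\setminus S$. By (∗), $D$ is a union of components of $H[C_j\setminus S]$.

A *state* at $z$ is a pair $\tau=(\mathcal T,c)$ of the following form.

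- $\mathcal T$ is a set of pairs $(\psi,D)$. Each $\psi$ is a piece with image in $X_z$, and the pieces of distinct pairs are compatible. If $\psi$ has type $j$ and domain $S$, then $D$ is a union of components of $H[C_j\setminus S]$.
- $c=(c_j)_{j\in L}$ is a vector of nonnegative integers.

The state of a $z$-packing consists of the traces of its open pieces and the numbers of its closed pieces of each local type. Let $F_z(\tau)$ be the total weight of the $z$-packings with state $\tau$. At the root,
$$f(a)=F_{\mathrm{root}}\bigl(\emptyset,(m_j)_{j\in L}\bigr).\tag{4}$$

The *restriction* of a $z$-packing to a child $y$ is obtained by restricting each piece to the preimage of $V_y$ and discarding empty maps. By (T1) and (T2), it is a $y$-packing. The following recurrences classify $z$-packings by their restrictions.

**Leaf Nodes:** We have $F_z(\emptyset,0)=1$, and all other values are zero.

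**Introduce Nodes:** Let $z$ introduce $v$. If no map of $\tau$ uses $v$, then $F_z(\tau)=F_y(\tau)$.

Otherwise, let $\psi(u)=v$ for a pair $(\psi,D)$ of $\tau$. By (T1) and (T2), $v$ has no neighbor in $I_y=I_z$. So $F_z(\tau)=0$ if $u$ has a neighbor in $D$.

If $u$ has no neighbor in $D$, obtain a state $\tau'$ at $y$ by deleting $u$ from the domain of $\psi$. When that domain is $\{u\}$, the connectivity of $H[C_j]$ forces $D=\emptyset$, and we delete the whole pair. Then $F_z(\tau)=F_y(\tau')$. Indeed, restriction is a weight-preserving bijection, whose inverse adds the assignment $u\mapsto v$. The conditions between $v$ and the vertices of $X_z\cup\varphi(W)$ hold because $\tau$ is a state. Those between $v$ and $I_z$ hold because $v$ has no neighbor in $I_z$ and $u$ has none in $D$.

**Forget Nodes:** Let $z$ forget $v$. A $z$-packing with state $\tau$ is also a $y$-packing. The vertex $v$ is unused, or used by a piece that is open at $z$, or used by a piece that is closed at $z$. Accordingly, the state at $y$ is one of the following:

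1. $\tau$ itself;
2. $\tau$ with one pair $(\psi,D)$ replaced by $(\psi\cup\{u\mapsto v\},D\setminus\{u\})$, where $u\in D$;
3. $\tau$ with a new pair $(\{u\mapsto v\},C_j\setminus\{u\})$ for some type $j$ and $u\in C_j$, and with $c_j$ lowered by one if $j\in L$.

Expressions that are not states at $y$ are omitted. The listed states are distinct, and every $y$-packing with one of them is a $z$-packing with state $\tau$. Thus $F_z(\tau)$ is the sum of their $F_y$-values, where a term of the third kind is multiplied by $a_j$ if $j\notin L$.

**Join Nodes:** Here
$$F_z(\tau)=\sum F_{y_1}(\tau_1)\,F_{y_2}(\tau_2).\tag{5}$$
The sum is over the states $\tau_1,\tau_2$ that have the same maps $\psi$ as $\tau$, whose counters add up to $c$, and whose sets $D_1,D_2$ have disjoint union $D$ for each pair $(\psi,D)$ of $\tau$.

To see this, note that by (T2) every closed piece, and every component within a set $D$, is mapped entirely into $I_{y_1}$ or entirely into $I_{y_2}$. So the two restrictions of a $z$-packing have states as described.

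Conversely, take a $y_1$-packing and a $y_2$-packing with such states. Merge the open pieces that have the same $\psi$, and keep all closed pieces. The only new conditions concern a vertex of $I_{y_1}$ and a vertex of $I_{y_2}$. These vertices are distinct and non-adjacent. If they belong to the same merged piece, their preimages lie in different components of $H[C_j\setminus S]$, and so are non-adjacent too. We therefore obtain a $z$-packing with state $\tau$. The two constructions are mutually inverse and the weights multiply, which proves (5).

**Reducing the Number of States.** There may be exponentially many states, because of the counters and because of the sets $D$. We deal with these in turn.

For $j\in L$, let $d_j\ge1$ be the number of neighbors of $w_j$ in $C_j$. Writing $N_H(w_j)$ for the neighborhood of $w_j$, put
$$\nu_j(\tau)=c_jd_j+\sum_{(\psi,D)\in\mathcal T\text{ of type }j}\bigl|(\operatorname{dom}\psi\cup D)\cap N_H(w_j)\bigr|.$$
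For a $z$-packing with state $\tau$, this counts the occurrences of neighbors of $w_j$ in the domains of its pieces of type $j$. Call $\tau$ *admissible* at $z$ if, for every $j\in L$,

- **(A1)** $\nu_j(\tau)\le m_jd_j$;
- **(A2)** $\nu_j(\tau)=m_jd_j$ if $\varphi(w_j)\in I_z$;
- **(A3)** $c_j=0$ if $\varphi(w_j)\notin V_z$.

The state in (4) is admissible.

**Lemma 6.** *If a $z$-packing has an admissible state, then so does its restriction to any child $y$.*

*Proof.* Restriction does not increase $\nu_j$, so (A1) is preserved. Every occurrence counted by $\nu_j$ is mapped to a neighbor of $\varphi(w_j)$. If $\varphi(w_j)\in I_y$, then all these neighbors lie in $V_y$, so $\nu_j$ is unchanged. Since $I_y\subseteq I_z$, condition (A2) is preserved. Finally, a piece of type $j$ that is closed at $y$ uses a neighbor of $\varphi(w_j)$ in $I_y$. By (T1), this forces $\varphi(w_j)\in V_y$, which gives (A3). ∎

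Consequently, in the recurrence for an admissible state, every term involving an inadmissible child state is zero and can be omitted.

For a pair $(\psi,D)$ with $\operatorname{dom}\psi=S$, the *shape* of $D$ records how many $(W\cup S)$-fragments of each type it contains. Two states are *similar* if they have the same maps $\psi$, the same counters, and corresponding sets $D$ of the same shape.

**Lemma 7.** *Similar states have the same $F_z$-value, and they are either both admissible or both inadmissible. At every node, the admissible states form $n^{O(k)}$ similarity classes, which can be listed in time $n^{O(k)}$.*

*Proof.* Let $(\psi,D)$ and $(\psi,D')$ be corresponding pairs of similar states $\tau$ and $\tau'$, where $\psi$ has type $j$ and domain $S$. By permuting equivalent components of $H[C_j\setminus S]$, we obtain an automorphism $\pi$ of $H[W\cup C_j]$ that fixes $W\cup S$ pointwise and maps $D'$ onto $D$.

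Fix such a $\pi$ for every pair, and replace each open piece $\alpha$ by $\alpha\circ\pi|_{S\cup D'}$. Images are unchanged. This gives a weight-preserving bijection between the $z$-packings with states $\tau$ and $\tau'$. Since each $\pi$ fixes $W$, the values $\nu_j$ also agree. This proves the first assertion.

We count the classes in three steps.

- The maps $\psi$ are specified by declaring each vertex of $X_z$ unused, or giving it a preimage and one of $k+1$ piece numbers. There are at most $((k+1)n+1)^{k+1}$ choices.
- A map of type $j$ with domain $S$ allows $\Phi_j(S)$ shapes. The domain sizes add up to at most $k+1$. By (P1), there are at most $(4n^6)^{k+1}$ combinations of shapes.
- Given the maps and shapes, (A2) and (A3) determine $c_j$ whenever $\varphi(w_j)\notin X_z$. The other counters satisfy $c_j\le m_j$ by (A1), and they belong to at most $k+1$ owners. By (P2), they have at most $n^{7(k+1)}$ combinations of values.

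Running through these choices and checking the definitions lists all classes. ∎

**Lemma 8.** *The value $f(a)$ can be computed in time $n^{O(k)}$.*

*Proof.* Process the tree-decomposition bottom-up, and store one value for each similarity class of admissible states. To compute a value, choose a representative $\tau$ and apply its recurrence. By Lemmas 6 and 7, the children's tables contain all values needed. At introduce and forget nodes, the recurrence has polynomially many terms.

At a join node, group the terms of (5) by the classes of $\tau_1$ and $\tau_2$. A pair of classes occurs iff both have the same maps as $\tau$, and their counters and shapes add up to those of $\tau$. The number of terms in its group is a product of binomial coefficients. There is one factor $\binom{s}{s_1}$ for each pair $(\psi,D)$ and each type of component, where $D$ contains $s$ components of that type and $D_1$ is to contain $s_1$. Thus (5) can be evaluated by running through $n^{O(k)}$ pairs of classes.

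There are at most $(n^2+1)^n$ different $z$-packings, each of weight at most $n^n$. All values therefore have $O(n\log n)$ bits. Finally, (4) gives $f(a)$. ∎

**Deciding Subgraph Isomorphism.** Algorithm 2 combines these steps.

**Algorithm 2.** Matching $H$ in $G$

```
1: compute a plan for H by Lemma 4
2: forall maps φ: W → V(G) that embed H[W] into G do
3:     Z := 0
4:     forall vectors a with 0 ≤ a_j ≤ m_j for j ∉ L do
5:         compute f(a) by Lemma 8 and add its term of (3) to Z
6:     if Z > 0 then return true
7: return false
```

**Theorem 2.** *Let $H$ be a pattern and $G$ a graph, both of treewidth at most $k$. In both the ordinary and the induced case, Algorithm 2 decides $H\le G$ in space $n^{O(k)}$. Its running time is $n^{O(k)}$ times the cost of the plan, and hence at most $\sigma(H)\cdot n^{O(k)}$.*

*Proof.* Correctness follows from Lemma 5. There are at most $n^{|W|}$ maps $\varphi$ and $\prod_{j\notin L}(m_j+1)$ vectors $a$, so Lemmas 4 and 8 give the time bound. Maps and vectors are generated one at a time, and the tables used in line 5 are discarded after each evaluation. The accumulator $Z$ has polynomially many bits. ∎

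### 4.3 The Mining Algorithm

Let $\mathrm{cost}(H)$ be the cost of the plan computed by Lemma 4, and use Algorithm 2 in line 8 of Algorithm 1. Lemma 4 gives condition (i) of Theorem 1, and Theorem 2 gives condition (ii). This proves our main result.

**Theorem 3.** *Fix $k\ge1$. For databases of size $n$ consisting of labeled graphs of treewidth at most $k$, the frequent connected subgraphs can be listed deterministically in space $n^{O(k)}$, with $i$-th delay $i\cdot n^{O(k)}$. The same holds for the frequent connected induced subgraphs. In particular, both problems can be solved in incremental polynomial time and polynomial space simultaneously.*

The total time is $(N+1)^2n^{O(k)}$. If the amortization is omitted, the patterns appear in order of non-decreasing number of vertices, and the first $i$ of them are printed within time $i^2n^{O(k)}$.

## 5 Limits to Further Improvement

Theorem 2 is linear in $\sigma(H)$, and the delay in Theorem 3 is linear in $i$. We relate both exponents to Subset Sum. An instance of that problem consists of a target $T$ and integers $b_1,\dots,b_q\in\{1,\dots,T\}$, and asks whether some subset has sum $T$. Below, poly denotes a polynomial in $q$ and $\log T$, whose degree may depend on $\delta$.

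**Theorem 4.** *Let $0<\delta<1$, and consider the ordinary case for labeled graphs of treewidth at most 3.*

*(i) If $H\le G$ can be decided in time $\sigma(H)^{1-\delta}n^{O(1)}$ for all trees $H$, then Subset Sum can be solved in time $T^{1-\delta/2}\,\mathrm{poly}$.*

*(ii) If the FCSM problem can be solved in polynomial space with $i$-th delay $i^{1-\delta}n^{O(1)}$, then all distinct subset sums in $\{0,\dots,T\}$ can be listed in time $T^{2-\delta/2}\,\mathrm{poly}$ and space $\mathrm{poly}$.*

*Proof.* Put $\gamma=\lceil4/\delta\rceil$ and $\beta=(q+1)^\gamma$. Let $d$ be least with $\beta^d>T$. For $0\le s\le T$, let $\langle s\rangle$ be the vector of the $d$ digits of $s$ in base $\beta$, least significant first. Let $\mathbf 1_h$ be the $h$-th unit vector.

We form $g=qd$ pairs of vectors, whose members we call *options*. For each $j\le q$ there is a pair $(0,\langle b_j\rangle)$. For each $1\le h<d$ there are $q$ *carry pairs* $(\beta\mathbf 1_h,\mathbf 1_{h+1})$. Define
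$$e(s)=\langle s\rangle+q\beta(\mathbf 1_1+\dots+\mathbf 1_{d-1}).$$

We claim that $e(s)$ is a sum of one option from each pair iff $s$ is a subset sum. For the forward direction, apply the linear map $x\mapsto\sum_hx_h\beta^{h-1}$. Both options of a carry pair at position $h$ have value $\beta^h$, so the carry pairs account exactly for $e(s)-\langle s\rangle$. For the converse, add the chosen numbers in base $\beta$. The carry $\kappa_h$ out of position $h$ is at most $q$, and $\kappa_d=0$. Choosing the second option in exactly $\kappa_h$ carry pairs at each position $h<d$ gives $e(s)$.

Put $\Lambda=d\beta$. Add a coordinate $0$ so that each option has coordinate sum $\Lambda$ and each $e(s)$ has coordinate sum $g\Lambda$. The new entries are nonnegative: the original sum of an option is at most $d\beta$, and that of $e(s)$ is at most $(2d-1)q\beta\le g\Lambda$. The claim remains valid.

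We construct $G$ from vertices $x_0,\dots,x_g$ and a hub. For the $j$-th pair, join $x_{j-1}$ to $x_j$ by two paths, one for each option, each with $\Lambda$ new inner vertices. Join the hub to $x_0$. All these edges have a special label $\star$. Next, join the hub to all inner vertices of these paths. On the path of an option $v$, exactly $v_h$ of the new edges get label $h$, for $0\le h\le d$.

The hub and $x_g$ each have a private vertex label, and all other vertices share a third label. Deleting the hub leaves a chain of cycles, so $G$ has treewidth at most 3.

For a vector $e=(e_0,\dots,e_d)$, the tree $H_e$ contains a path of $g(\Lambda+1)+1$ edges labeled $\star$. Its first vertex has the label of the hub, and its last vertex has the label of $x_g$. For each $h$, attach $e_h$ leaves to the first vertex by edges labeled $h$. All remaining vertices have the third label.

An embedding of $H_e$ must route its path through one of the two paths of each pair. The vertices available for the attached leaves are exactly the inner vertices of the other paths. Thus $H_e\le G$ iff $e$ is coordinatewise at most a sum of one option from each pair. For $e=e(s)$ the coordinate sums agree, so
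$$H_{e(s)}\le G\iff s\text{ is a subset sum}.$$

Let $H^*$ be the tree $H_e$ with $e_0=g\Lambda$ and $e_h=(q+1)\beta-1$ for $h\ge1$. It contains every $H_{e(s)}$. Both $G$ and $H^*$ have size poly. Up to isomorphism, a connected subgraph of $H^*$ containing the first vertex is determined by a path length and its numbers of leaves with each edge label. Every other connected subgraph is a subpath or a single leaf. Since $\beta^d\le\beta T$,
$$\sigma(H_{e(s)})\le\sigma(H^*)\le((q+1)\beta)^d\,\mathrm{poly}=(\beta^d)^{1+1/\gamma}\,\mathrm{poly}\le T^{1+1/\gamma}\,\mathrm{poly}.$$

For (i), test $H_{e(T)}\le G$ and use $(1+1/\gamma)(1-\delta)\le1-\delta/2$.

For (ii), mine $DB=\{G,H^*\}$ with $t=2$. Connected subgraphs of a tree are induced, so $N\le\sigma(H^*)$. Whenever an output has the form $H_{e(s)}$ with $0\le s\le T$, print $s$. This form can be recognized in polynomial time, and every subset sum up to $T$ is printed once. The space is poly, and the time is $(N+1)^{2-\delta}\,\mathrm{poly}\le T^{2-\delta/2}\,\mathrm{poly}$. ∎

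Abboud et al. [1] proved the following under the Strong Exponential Time Hypothesis: for every $\varepsilon>0$ there is an $\eta>0$ such that Subset Sum has no $O(T^{1-\varepsilon}2^{\eta q})$-time algorithm. Under this hypothesis, part (i) shows that the exponent of $\sigma(H)$ in Theorem 2 is optimal in the ordinary case for $k\ge3$, even with unlimited space.

Part (ii) is only a reduction, and we derive no lower bound from it. Running the algorithm of [14] for each target lists all subset sums in time $T^2\,\mathrm{poly}$ and space poly. We know of no smaller exponent of $T$ within this space bound.

## 6 Concluding Remarks

The results of [9,10] showed that an NP-complete matching problem need not prevent mining in incremental polynomial time. Theorem 3 shows that, for bounded treewidth, this does not depend on remembering earlier patterns. Their *number* already pays for matching the next candidate from scratch, and Algorithm 1 carries only this number from one round to the next.

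We have not optimized the constant in the exponent $O(k)$, and we do not claim that the algorithm is practical in its present form.

One question remains: can the FCSM problem for bounded treewidth be solved with *polynomial delay and polynomial space at the same time*? By Theorem 4, a positive answer for treewidth 3 would give a polynomial-space algorithm that lists all subset sums up to $T$ in time truly subquadratic in $T$.

## References

1. Abboud, A., Bringmann, K., Hermelin, D., Shabtay, D.: SETH-based lower bounds for Subset Sum and bicriteria path. *ACM Transactions on Algorithms* 18(1) (2022)
2. Amini, O., Fomin, F.V., Saurabh, S.: Counting subgraphs via homomorphisms. *SIAM Journal on Discrete Mathematics* 26(2), 695–717 (2012)
3. Avis, D., Fukuda, K.: Reverse search for enumeration. *Discrete Applied Mathematics* 65, 21–46 (1996)
4. Bodlaender, H.L.: A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing* 25(6), 1305–1317 (1996)
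5. Bodlaender, H.L., Nederlof, J., van der Zanden, T.C.: Subexponential time algorithms for embedding H-minor free graphs. In: *ICALP* (2016)
6. Capelli, F., Strozecki, Y.: Geometric amortization of enumeration algorithms. In: *STACS* (2023). arXiv:2108.10208
7. Hajiaghayi, M.T., Nishimura, N.: Subgraph isomorphism, log-bounded fragmentation, and graphs of (locally) bounded treewidth. *Journal of Computer and System Sciences* 73(5), 755–768 (2007)
8. Horváth, T., Bringmann, B., De Raedt, L.: Frequent hypergraph mining. In: *ILP 2006*, LNCS 4455, pp. 244–259 (2007)
9. Horváth, T., Otaki, K., Ramon, J.: Efficient frequent connected induced subgraph mining in graphs of bounded tree-width. In: *ECML PKDD* (2013)
10. Horváth, T., Ramon, J.: Efficient frequent connected subgraph mining in graphs of bounded treewidth. In: *ECML PKDD* (2008). Journal version: *Theoretical Computer Science* 411, 2784–2797 (2010)
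11. Johnson, D.S., Yannakakis, M., Papadimitriou, C.H.: On generating all maximal independent sets. *Information Processing Letters* 27(3), 119–123 (1988)
12. Karp, R.M.: Dynamic programming meets the principle of inclusion and exclusion. *Operations Research Letters* 1(2), 49–51 (1982)
13. Kloks, T.: *Treewidth: Computations and Approximations*. LNCS 842. Springer (1994)
14. Lokshtanov, D., Nederlof, J.: Saving space by algebraization. In: *STOC*, pp. 321–330 (2010)
15. Lokshtanov, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S.: Fixed-parameter tractable canonization and isomorphism test for graphs of bounded treewidth. *SIAM Journal on Computing* 46(1), 161–189 (2017). arXiv:1404.0818, Theorem 1.2
16. Matoušek, J., Thomas, R.: On the complexity of finding iso- and other morphisms for partial k-trees. *Discrete Mathematics* 108, 343–364 (1992)
17. Welke, P., Horváth, T., Wrobel, S.: Probabilistic and exact frequent subtree mining in graphs beyond forests. *Machine Learning* 108, 1137–1164 (2019)
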